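\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=0.85in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\dd}{\mathop{}\!\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vf}{\mathbf{v}_{\Omega}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\begin{document}

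\title{\bfseries Noether theorem for Lipschitz viscosity solutions\\
in stochastic optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a Noether theorem for stochastic optimal control problems whose
Hamilton-Jacobi-Bellman equation has only a locally Lipschitz viscosity solution.
The coefficients are deterministic and $C^1$ in time and state, the diffusion may be
controlled and degenerate, and the contact symmetry may also transform time.
Along an optimal trajectory, localized and stopped where the solution is
subdifferentiable, the maximum of the generator over the subdifferential is a
supermartingale and its minimum is a submartingale. Every adjoint process ending in
the subdifferential gives a martingale from the first instant at which the noise
acts, and an example shows that this can fail earlier. For $C^1$ solutions we obtain
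a local martingale from the initial time, which answers a question of De Vecchi,
Mastrogiacomo, Turra and Ugolini on time changes. We illustrate the result on
Merton's problem.
\end{abstract}

\section{Introduction}

Lie's theory describes the symmetries of a differential equation by vector fields on
jet spaces (see \cite{Olver}). For variational problems, Noether's theorem turns such
vector fields into constants of motion. In deterministic optimal control this
principle needs no regularity of the value function, because the conservation laws
hold along Pontryagin extremals \cite{Sussmann,Torres}. The relation between first
integrals and nonsmooth solutions of first order Hamilton-Jacobi equations has also
been studied in weak KAM theory \cite{Sorrentino,Zavidovique}.

\medskip

For random systems there are several notions of conservation law. Misawa
\cite{Misawa} studied functions that are constant along paths, and Baez and Fong
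\cite{BF} considered uncontrolled Markov processes. The line of work relevant here
starts with Thieullen and Zambrini \cite{TZ}, who associated martingales with
variational symmetries. Lescot and Zambrini \cite{LZ} derived these martingales from
the Lie point symmetries of the Hamilton-Jacobi-Bellman (HJB) equation, and Huang and
Zambrini \cite[Theorem~7.32]{HZ} gave a version on manifolds. These results allow
certain time changes, but the noise is nondegenerate and uncontrolled. Lassalle and
Cruzeiro \cite[Theorem~6.1]{LC} proved a Noether theorem for laws of semimartingales.
It uses no value function, and concerns transformations of the state space that leave
a Lagrangian invariant. Pathwise control problems are discussed in \cite{BCO}.

The closest result to ours is due to De Vecchi, Mastrogiacomo, Turra and Ugolini
\cite[Theorem~4.3]{DMTU}. For a general controlled diffusion they showed that a
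contact symmetry $\Omega(t,x,u,u_x)$ of the HJB equation, evaluated on a solution $U$
along the optimal trajectory, is a local martingale. Their Hamiltonian is $C^2$, the
solution is classical, and the proof applies It\^o's formula to $\nabla_xU$. The
symmetry must also leave time unchanged. In \cite[Remark~4.4]{DMTU} they expect the
conclusion to persist for point symmetries containing a term $f(t)u_t$, and leave
open the case of more general time changes.

\medskip

We remove the smoothness of the solution, the smoothness of the Hamiltonian and the
restriction on time. We assume that the coefficients are deterministic and $C^1$ in
$(t,x)$, and that $U$ is a locally Lipschitz viscosity supersolution. This is the
natural class for degenerate problems: for bounded Lipschitz data the value function
is Lipschitz in $(t,x)$ away from the final time \cite{BCQ,BHL}, but it may fail to
be differentiable along the optimal trajectory itself.

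Let $\Omega(t,x,u,u_t,u_x)$ be any contact symmetry, and consider a localized optimal
trajectory that ends where the subdifferential $\partial^-U$ is nonempty. Our main
result, Theorem~\ref{thm:main}, says that the maximum and the minimum of $\Omega$ over
$\partial^-U$ are a supermartingale and a submartingale. It also says that $\Omega$,
evaluated on any adjoint process ending in $\partial^-U$, is a martingale from the
first instant at which the noise acts. Before that instant there may be no adapted
selection of $\partial^-U$ that conserves all the symmetries (Example~\ref{ex:sharp}).

If $U$ is $C^1$, or only differentiable almost everywhere along the trajectory, we
obtain a local martingale from the initial time (Corollary~\ref{cor:diff}). This
answers the question on time changes. For bounded data with bounded uniformly
continuous first derivatives, and a compact control set, the hypotheses on $U$ in
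Theorem~\ref{thm:main} hold automatically (Corollary~\ref{cor:value}). We also record
an elementary converse for regular, locally solvable equations. Random coefficients,
which are also considered in \cite{DMTU}, are not treated here.

\medskip

One cannot simply transport $U$ by the symmetry. A contact flow folds the graph of a
nonsmooth function at once, and commuting Hamiltonians need not have commuting
viscosity semigroups \cite{DZ}. We instead regularize $U$ at scale $\eps$, and obtain
$2$-jets at which the optimal control satisfies the equation up to $o(\eps)$. We
truncate their Hessians to size $1/\eps$ and let the symmetry act for a time of order
$\eps$. The limit identifies the drift of $\Omega$. A second argument shows that, once
the noise has acted, $\Omega$ is affine on the subdifferential.

Three ingredients are taken from the literature: inf-convolution combined with
Alexandrov's theorem \cite{CIL}, the inclusion of the adjoint process in a one-sided
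differential of the value function \cite{Zhou,YZ}, and the time rescaling of
\cite{BCQ}. We prove the versions that we need.

\subsection*{Plan of the paper}

Section~\ref{s:control} fixes the control setting. Section~\ref{s:sym} recalls contact
symmetries and proves the geometric lemma. Section~\ref{s:noether} contains the
Noether theorem and its consequences. Section~\ref{s:merton} deals with Merton's
problem.

\section{A short account of stochastic optimal control}\label{s:control}

For matrices or vectors $s,s'$ and a symmetric matrix $A$ we write
$\langle s,s'\rangle=\operatorname{tr}(s^\top s')$, $|s|^2=\langle s,s\rangle$ and
$A[s]=\langle s,As\rangle$.

\subsection{The control problem and the HJB equation}

Let $W$ be an $m$-dimensional Brownian motion with augmented natural filtration
$(\F_t)$. A control is a progressively measurable process $\alpha$ with values in a
Borel set $K\subset\R^d$. The problem is to maximize
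\[
 \E\Bigl[\int_{t_0}^T L(t,X_t,\alpha_t)\dd t+g(X_T)\Bigr],\qquad
 \dd X_t=\mu(t,X_t,\alpha_t)\dd t+\sigma(t,X_t,\alpha_t)\dd W_t,\quad X_{t_0}\in\R^n .
\]
We treat time as a coordinate. Put $N=n+1$, $y=(t,x)$ and $Y_t=(t,X_t)$, and add to
$\mu$ and $\sigma$ the components $\mu^0=1$ and $\sigma^0=0$, so that
\begin{equation}\label{eq:sde}
 \dd Y_t=\mu(Y_t,\alpha_t)\dd t+\sigma(Y_t,\alpha_t)\dd W_t .
\end{equation}
The variable $y$ ranges in an open set $M\subset(0,T)\times\R^n$. A subscript $t$ on a
coefficient, or on one of its derivatives, means evaluation at $(Y_t,\alpha_t)$. For
$p\in\R^N$ and a symmetric $N\times N$ matrix $\Gamma$, set
\[
 F^a(y,p,\Gamma)=L(y,a)+\mu(y,a)\cdot p+\tfrac12\Gamma[\sigma(y,a)],\qquad
 F=\sup_{a\in K}F^a\in(-\infty,+\infty].
\]
The HJB equation is $F(y,\nabla U,\nabla^2U)=0$, and it has the form $u_t+H=0$.

\begin{assumption}\label{ass:1}
The functions $\mu,\sigma,L$ are Borel on $M\times K$ and, for each $a$, of class
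$C^1$ in $y$. The function $U\colon M\to\R$ is a locally Lipschitz viscosity
supersolution. That is, $F(y,p,\Gamma)\le0$ whenever
$U(y+w)\ge U(y)+p\cdot w+\frac12\Gamma[w]+o(|w|^2)$.
\end{assumption}

No uniformity in $a$ is required. We only ask for integrability along the given
control. Let $\delta(y)=\min\{1,\frac12\operatorname{dist}(y,\partial M)\}$ and
\[
 \Lambda_t=\sup_{|y-Y_t|\le\delta(Y_t)}
 \bigl(|\mu|+|\partial_y\mu|+|L|+|\partial_yL|+|\sigma|^2+|\partial_y\sigma|^2\bigr)(y,\alpha_t).
\]
Optimality is expressed by Bellman's martingale principle.

\begin{definition}\label{def:arc}
A \emph{calibrated arc} $(Y,\alpha,\tau)$ consists of a control $\alpha$, a stopping
time $\tau\ge t_0$ and a solution $Y$ of \eqref{eq:sde} on $[t_0,\tau]$ such that
\begin{enumerate}[\upshape(i)]
\item $Y$ stays in a fixed compact subset of $M$, and $\int_{t_0}^\tau\Lambda_t\dd t$ is
bounded by a constant;
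\item $U(Y_t)+\int_{t_0}^tL_s\dd s$, stopped at $\tau$, is a martingale.
\end{enumerate}
An \emph{optimal pair} $(Y,\alpha)$ is an $M$-valued solution on $[t_0,T)$ such that
$\int_{t_0}^t\Lambda_s\dd s<\infty$ a.s.\ for $t<T$, and
$U(Y_t)+\int_{t_0}^tL_s\dd s$ is a local martingale on $[t_0,T)$.
\end{definition}

An optimal pair gives a calibrated arc when stopped at or before
\begin{equation}\label{eq:tauk}
 \tau_k=\inf\Bigl\{t\ge t_0:\ |Y_t|+1/\delta(Y_t)+\int_{t_0}^t\Lambda_s\dd s\ge k\Bigr\}.
\end{equation}
For large real $k$ these times increase strictly to $T$.

\subsection{Subdifferentials and costates}

The subdifferential $\partial^-U(y)$ is the set of $p\in\R^N$ such that
$U(y+w)\ge U(y)+p\cdot w+o(|w|)$. It is compact and convex, and it may be empty. Since
$U$ is locally Lipschitz,
\begin{equation}\label{eq:dini}
 p\in\partial^-U(y)\iff
 p\cdot v\le U'_-(y;v):=\liminf_{h\downarrow0}\frac{U(y+hv)-U(y)}h
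 \quad\text{for all }v\in\mathbb Q^N .
\end{equation}
Thus the graph of $\partial^-U$ is a Borel set with compact sections. By the theorems
of Novikov and Arsenin--Kunugui \cite{Kechris}, maxima of continuous functions over
$\partial^-U(y)$ are Borel and have Borel maximizers. We use this without further
comment, and we write $S_t=\partial^-U(Y_t)$.

For $q\in\R^{N\times m}$ let
$\mathcal H(y,p,q,a)=L(y,a)+\mu(y,a)\cdot p+\langle q,\sigma(y,a)\rangle$.

\begin{definition}
A \emph{costate} of a calibrated arc is a bounded continuous adapted solution on
$[t_0,\tau]$ of
\begin{equation}\label{eq:adjoint}
 \dd p_t=-\partial_y\mathcal H(Y_t,p_t,q_t,\alpha_t)\dd t+q_t\dd W_t,
 \qquad p_\tau\in S_\tau\ \text{a.s.}
\end{equation}
\end{definition}

The spatial components of \eqref{eq:adjoint} form a closed system, which is the first
order adjoint equation of the stochastic maximum principle \cite[Chapter~3]{YZ}. The
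time component plays the role of minus the energy.

\section{Contact symmetries of the HJB equation}\label{s:sym}

\subsection{Contact transformations}

The points of $J^1=J^1(M,\R)$ are written $\xi=(y,u,p)$, and those of $J^2$ are written
$(\xi,\Gamma)$. Let $\mathcal O\subset J^1$ be open. A function
$\Omega\in C^3(\mathcal O)$ generates an infinitesimal contact transformation $\vf$ on
the part of $J^2$ above $\mathcal O$ (see \cite[Theorem~3.9]{DMTU}). Its flow is given by
\begin{equation}\label{eq:flow}
 \dot y=-\partial_p\Omega,\quad \dot u=\Omega-p\cdot\partial_p\Omega,\quad
 \dot p=\partial_y\Omega+p\,\partial_u\Omega,\quad
 \dot\Gamma=\partial_u\Omega\,\Gamma+
 \begin{pmatrix}I\\p^\top\\ \Gamma\end{pmatrix}^{\!\top}\!\nabla^2\Omega
 \begin{pmatrix}I\\p^\top\\ \Gamma\end{pmatrix}.
\end{equation}
Since $\Omega$ may depend on $p_0=u_t$ in any way, the flow may change time.

\begin{definition}\label{def:sym}
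The function $\Omega$ is a \emph{contact symmetry} of the HJB equation if the local
flow of $\vf$ leaves the set $\Delta^-=\{F\le0\}$ invariant.
\end{definition}

\begin{remark}\label{rem:def}
This is the usual notion, stated so that $F$ need not be differentiable. If $F$ is
continuous with values in $(-\infty,+\infty]$, then $\Delta=\{F=0\}$ is the boundary
of $\Delta^-$, and $\Delta^-$ is invariant if and only if $\Delta$ is. If moreover $F$
is $C^1$ near $\Delta$, this is equivalent to the determining equation $\vf F=0$ on
$\Delta$, which is the condition used in \cite{DMTU}.
\end{remark}

The set $\Delta^-$ is stable under decreasing $\Gamma$. For $r\in\R^{N\times m}$ define
\begin{equation}\label{eq:D}
 \D(\xi,a,r)=\partial_y\Omega\cdot\mu-\partial_u\Omega\,L
 -\partial_p\Omega\cdot\partial_y\mathcal H(y,p,r,a)
 +\frac12\nabla^2\Omega\left[\begin{pmatrix}\sigma\\p^\top\sigma\\r\end{pmatrix}\right],
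\end{equation}
with the coefficients evaluated at $(y,a)$. This is a polynomial in $r$ whose
quadratic part is $\frac12\partial_{pp}\Omega[r]$. For fixed $a$, substitution of
\eqref{eq:flow} gives
\begin{equation}\label{eq:identities}
 \vf F^a=\D(\xi,a,\Gamma\sigma)+\partial_u\Omega\,F^a,\qquad
 \vf(\Gamma\sigma)=\Gamma\,\partial_r\D(\xi,a,\Gamma\sigma)+\mathcal R(\xi,a,\Gamma\sigma),
\end{equation}
where
\[
 \partial_r\D=\partial_{py}\Omega\,\sigma+\partial_{pu}\Omega\,p^\top\sigma
 +\partial_{pp}\Omega\,r-(\partial_p\Omega\cdot\partial_y)\sigma
\]
and $\mathcal R(\xi,a,r)$ is continuous in $\xi$ and affine in $r$.

\subsection{Determining equations at approximate jets}

Suppose that $F^a=F=0$ at $(\xi,\Gamma)$. Then $F^a$ is maximal there along the orbit
of a symmetry, so $\D(\xi,a,\Gamma\sigma)=0$. The next lemma extends this to
approximate jets whose Hessians may be unbounded.

\begin{lemma}\label{lem:geom}
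Let $\mu,\sigma,L$ be as in Assumption~\ref{ass:1} and let $\Omega$ be a contact
symmetry. Fix $\xi=(y,u,p)\in\mathcal O$, $a\in K$ and $q\in\R^{N\times m}$. Suppose
that there are $\eps_j\downarrow0$ and $(\xi_j,\Gamma_j)\in\Delta^-$ with
\[
 \xi_j\to\xi,\quad |y_j-y|=o(\eps_j),\quad \eps_j\Gamma_j\ge-2I,\quad
 F^a(y_j,p_j,\Gamma_j)=o(\eps_j),\quad C_j[\Gamma_j\sigma_j-q]\to0,
\]
where $\sigma_j=\sigma(y_j,a)$ and $C_j=(3I+\eps_j\Gamma_j)^{-1}$. Then
\[
 \D(\xi,a,q)=\tfrac12\,\mathbf 1_{\{\sigma(y,a)=0\}}\,\partial_{pp}\Omega(\xi)[q].
\]
\end{lemma}

\begin{proof}
Write $\sigma=\sigma(y,a)$ and $\D(r)=\D(\xi,a,r)$.

\emph{Step 1: Hessians of size $1/\eps_j$.} Let $(\xi_j,\tilde\Gamma_j)\in\Delta^-$
satisfy $F^a(y_j,p_j,\tilde\Gamma_j)=o(\eps_j)$, $\eps_j\tilde\Gamma_j\to G_0$ and
$\tilde\Gamma_j\sigma_j\to r_0$. We claim that
\begin{equation}\label{eq:step1}
 \D(r_0)=0,\qquad G_0[\partial_r\D(r_0)]\le0 .
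\end{equation}
Follow the flow from $(\xi_j,\tilde\Gamma_j)$ for a time $\eps_jl$. Consider the
$1$-jet $\hat\xi$ and the quantities $G=\eps_j\Gamma$, $r=\Gamma\sigma(\hat y,a)$ and
$f=F^a/\eps_j$ as functions of $l$. By \eqref{eq:flow} and \eqref{eq:identities},
\[
 \hat\xi'=O(\eps_j),\quad G'=G\,\partial_{pp}\Omega(\hat\xi)\,G+O(\eps_j),\quad
 r'=G\,\partial_r\D(\hat\xi,a,r)+O(\eps_j),\quad f'=\D(\hat\xi,a,r)+O(\eps_j).
\]
The errors are uniform while $\hat\xi$ is near $\xi$ and $G,r,f$ are bounded. Hence the
orbits exist on a common interval $|l|\le l_0$, and $(G,r,f)$ converges to the solution of
\[
 G'=G\,\partial_{pp}\Omega(\xi)\,G,\qquad r'=G\,\partial_r\D(r),\qquad f'=\D(r),
 \qquad (G,r,f)(0)=(G_0,r_0,0).
\]
The orbits stay in $\Delta^-$, so the limit satisfies $f\le0$. Thus $f'(0)=0$ and
$f''(0)\le0$, which is \eqref{eq:step1}.

\emph{Step 2: truncation.} Since $0<C_j\le I$, we may assume that $C_j\to C$. Put
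$z_j=\Gamma_j\sigma_j-q$. Then $C_jz_j\to0$, $\sigma_j=\sigma+o(\eps_j)$ and
\begin{equation}\label{eq:Cj}
 C_j^{-1}\sigma_j=3\sigma_j+\eps_j(q+z_j),\qquad\text{whence}\qquad
 \sigma=3C_j\sigma+\eps_jC_jq+o(\eps_j).
\end{equation}
It follows that $C\sigma=\sigma/3$ and that $Cq$ vanishes on $\ker\sigma$. In
particular $\ker C$ is orthogonal to the range of $\sigma$.

Call a matrix $r$ \emph{admissible} if it vanishes on $\ker\sigma$ and $C(r-q)=0$. Fix
an admissible $r$ and $\kappa>0$. For large $j$ the matrix $R_j=3\sigma+\eps_jr$ has the
same kernel as $\sigma$. Therefore the orthogonal projections $\Pi_j$ onto
$(\operatorname{ran}R_j)^\perp$ converge to the orthogonal projection $\Pi$ onto
$(\operatorname{ran}\sigma)^\perp$. Define
\[
 \tilde C_j=C_j+\kappa\Pi_j,\qquad
 \tilde\Gamma_j=(\tilde C_j^{-1}-3I)/\eps_j\le\Gamma_j .
\]
Then $(\xi_j,\tilde\Gamma_j)\in\Delta^-$. The matrix $C+\kappa\Pi$ is positive
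definite, so $\eps_j\tilde\Gamma_j\to(C+\kappa\Pi)^{-1}-3I$. By \eqref{eq:Cj} we have
$\tilde C_jR_j=C_jR_j=\sigma_j+o(\eps_j)$. Hence
$\tilde C_j^{-1}\sigma_j=R_j+o(\eps_j)$ and $\tilde\Gamma_j\sigma_j\to r$. Finally,
\[
 \tilde C_j^{-1}[\sigma_j]\ge2\langle R_j,\sigma_j\rangle-\tilde C_j[R_j]
 =C_j^{-1}[\sigma_j]-C_j[C_j^{-1}\sigma_j-R_j]=C_j^{-1}[\sigma_j]-o(\eps_j^2),
\]
because $C_j^{-1}\sigma_j-R_j=\eps_j(z_j+q-r+o(1))$. So
$F^a(y_j,p_j,\tilde\Gamma_j)=o(\eps_j)$, and Step~1 gives
\[
 \D(r)=0,\qquad (C+\kappa\Pi)^{-1}[\partial_r\D(r)]\le3|\partial_r\D(r)|^2 .
\]
On $\ker C$ the matrix $(C+\kappa\Pi)^{-1}$ acts as $1/\kappa$. Letting
$\kappa\downarrow0$, we see that the columns of $\partial_r\D(r)$ are orthogonal to
$\ker C$.

\emph{Step 3: conclusion.} Let $r$ be equal to $q$ on $(\ker\sigma)^\perp$ and to $0$ on
$\ker\sigma$. It is admissible, and the columns of $q-r$ lie in $\ker C$. By Step~2,
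\[
 \D(q)=\D(r)+\langle\partial_r\D(r),q-r\rangle+\tfrac12\partial_{pp}\Omega[q-r]
 =\tfrac12\partial_{pp}\Omega[q-r].
\]
If $\sigma=0$, then $r=0$ and we are done. Otherwise choose a unit vector
$w\in(\ker\sigma)^\perp$. For each $e\in\ker C$ the matrix $r+ew^\top$ is admissible, so
$0=\D(r+ew^\top)=\frac12\partial_{pp}\Omega[e]$. Hence $\D(q)=0$.
\end{proof}

\section{Noether theorem for viscosity solutions}\label{s:noether}

\subsection{Statement of the results}

In this section the domain $\mathcal O$ of a symmetry is required to contain the
closure in $J^1$ of the set $\{(y,U(y),p):p\in\partial^-U(y)\}$. This is automatic when
$\mathcal O=J^1$. Along a calibrated arc we put
\[
 \phi_t(p)=\Omega(Y_t,U(Y_t),p),\qquad
 \overline O_t=\max_{S_t}\phi_t,\qquad \underline O_t=\min_{S_t}\phi_t,
\]
and we denote the first instant at which the noise acts by
\[
 \tau_*=\tau\wedge\inf\Bigl\{t\in[t_0,\tau]:\int_{t_0}^t|\sigma_s|^2\dd s>0\Bigr\}.
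\]

\begin{theorem}[Noether theorem]\label{thm:main}
Let Assumption~\ref{ass:1} hold, let $\Omega$ be a contact symmetry, and let
$(Y,\alpha,\tau)$ be a calibrated arc with $S_\tau\ne\emptyset$ a.s.
\begin{enumerate}[\upshape(a)]
\item For all stopping times $t_0\le\rho\le\rho'\le\tau$, the sets $S_\rho,S_{\rho'}$
are a.s.\ nonempty and
\[
 \underline O_\rho\le\E[\underline O_{\rho'}\mid\F_\rho]
 \le\E[\overline O_{\rho'}\mid\F_\rho]\le\overline O_\rho .
\]
\item Costates exist. For every costate $p$, the bounded process $O_t=\phi_t(p_t)$ is a
martingale on $[\tau_*,\tau]$. More precisely,
\begin{equation}\label{eq:main}
 O_t-\frac12\int_{t_0}^{t\wedge\tau_*}\nabla^2\phi_s(p_s)[q_s]\dd s
\end{equation}
is a martingale on $[t_0,\tau]$.
\item The integral in \eqref{eq:main} vanishes if $\Omega$ is affine in $p$, or if $S_t$
is a singleton for a.e.\ $(t,\omega)$ with $t<\tau_*$.
\end{enumerate}
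\end{theorem}

The matrix $\sigma_t$ may have any rank, and it may vanish again after $\tau_*$.

\begin{corollary}\label{cor:diff}
Let Assumption~\ref{ass:1} hold, let $\Omega$ be a contact symmetry, and let
$(Y,\alpha)$ be an optimal pair. Suppose that $U$ is differentiable at $Y_t$ for a.e.\
$(t,\omega)$. Then
\begin{equation}\label{eq:O}
 \Omega\bigl(t,X_t,U(t,X_t),\partial_tU(t,X_t),\nabla_xU(t,X_t)\bigr)
\end{equation}
coincides, for a.e.\ $(t,\omega)$, with a continuous local martingale on $[t_0,T)$. If
$U\in C^1(M)$, then \eqref{eq:O} is itself a continuous local martingale.
\end{corollary}

By Rademacher's theorem, the differentiability hypothesis holds whenever $X_t$ has a
density for a.e.\ $t$. The next corollary involves hypotheses on the data only.

\begin{assumption}\label{ass:2}
$M=(0,T)\times\R^n$ and $K$ is compact. The functions $\mu,\sigma,L$ and their first
derivatives in $(t,x)$ are bounded and uniformly continuous on
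$[0,T]\times\R^n\times K$. The function $g$ is $C^1$, with bounded and uniformly
continuous gradient.
\end{assumption}

\begin{corollary}\label{cor:value}
Let Assumption~\ref{ass:2} hold, let $U$ be the value function, and let $\alpha$ be any
optimal control starting at $t_0\in(0,T)$. Then Theorem~\ref{thm:main} applies to each
arc $(Y,\alpha,\tau_k)$.

Moreover, let $P$ be the square integrable solution of the spatial adjoint equation
with $P_T=\nabla g(X_T)$, and let $\Omega(t,x,u,u_x)$ be a contact symmetry defined on
all of $J^1$. Then $\Omega(t,X_t,U(t,X_t),P_t)$ is a local martingale on $[\tau_*,T)$,
where $\tau_*$ is defined with $T$ in place of $\tau$.
\end{corollary}

\begin{example}\label{ex:sharp}
The time $\tau_*$ cannot be replaced by $t_0$ in Theorem~\ref{thm:main}(b). Take
$n=m=1$, $T=2$, $K=[-1,1]$, $\sigma=L=0$, $g(x)=\sqrt{1+x^2}$, and the drift $\psi(t)a$
with $\psi(t)=((t-1)^+)^2$. Assumption~\ref{ass:2} holds, and
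\[
 F=u_t+\psi(t)|u_x|,\qquad U(t,x)=g\Bigl(|x|+\int_t^2\psi(s)\dd s\Bigr).
\]
Both $u_x$ and $u_x^2$ are contact symmetries, since their flows fix $t$, $u_t$ and
$u_x$. Start from $x=0$ at $t_0=1/2$. A control equal to $\operatorname{sgn}W_1$ after
time $1$ is optimal. For $t>1$ the function $U$ is differentiable at $Y_t$, and
$\partial_xU(Y_t)=\kappa\operatorname{sgn}W_1$ with $\kappa=g'(1/3)>0$.

Let $P$ be the spatial component of any adapted selection of $S_t$ on $[1/2,3/2]$. If
$P$ and $P^2$ were both martingales, then $P_{1/2}=P_{3/2}=\kappa\operatorname{sgn}W_1$,
which is not $\F_{1/2}$-measurable. So no adapted selection conserves both symmetries.
For $\Omega=u_x$ we also have
$\E[\overline O_{3/2}\mid\F_{1/2}]<\kappa=\overline O_{1/2}$, so $\overline O$ need not
be a martingale.
\end{example}

\begin{remark}
In \cite{DMTU} smoothness is imposed on $F$ and $U$ rather than on the coefficients.
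In that situation time changes can be handled by the computation given there. Indeed,
let $F$ be $C^1$, let $U\in C^3$ be a solution, and put $w=\Omega(y,U,\nabla U)$. On the
$2$-jets of $U$ the determining equation reads
$\partial_pF\cdot\nabla w+\langle\partial_\Gamma F,\nabla^2w\rangle=0$. At a maximizing
control, $\partial_pF=\mu$ and $\partial_\Gamma F=\frac12\sigma\sigma^\top$, so $w(Y_t)$
has zero drift. None of these derivatives need exist in Theorem~\ref{thm:main}.
\end{remark}

\subsection{Regularization and the drift formula}

Until the end of the proof of Theorem~\ref{thm:main} we work under its hypotheses.
Choose $\delta>0$ with $\delta\le\delta(Y_t)$ for all $t\le\tau$, and a compact set
$M_0\subset M$ containing the closed balls of radius $\delta$ centered on the arc.
Extend $U|_{M_0}$ to a bounded function on $\R^N$ with Lipschitz constant $c_0$, still
denoted by $U$. Define
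\[
 U_\eps(z)=\min_y\Bigl\{U(y)+\frac{|z-y|^2}{2\eps}\Bigr\},\qquad V_\eps=U_\eps*\chi_\eps,
\]
where $\chi_\eps$ is a smooth probability density supported in the ball of radius
$\eps^2$. The function $U_\eps$ is $c_0$-Lipschitz, it converges uniformly to $U$, and
$|V_\eps-U_\eps|\le c_0\eps^2$. Moreover $U_\eps-|z|^2/(2\eps)$ is concave. Hence
$U_\eps$ has a second order Taylor expansion almost everywhere, and its distributional
Hessian is the pointwise Hessian plus a nonpositive singular measure
\cite[Sections~6.3--6.4]{EG}. The letter $c$ denotes constants independent of $\eps$,
$t$ and $\omega$.

\begin{lemma}\label{lem:reg}
On a stochastic subinterval of $[t_0,\tau]$, let $Y'$ be an $\R^N$-valued solution of
\eqref{eq:sde} with the same control and with $|Y'-Y|\le\delta/2$. Let
$\dd p_t=b_t\dd t+q_t\dd W_t$ with $|p|\le c_0$. Denote by $\beta^\eps_t$ the drift of
\[
 V_\eps(Y'_t+\eps p_t)-\frac\eps2|p_t|^2+\int^tL(Y'_s,\alpha_s)\dd s,
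\]
and put $\Theta_t=\Lambda_t+|b_t|+|q_t|^2$. For all small $\eps$ and each $(t,\omega)$
there is a jet $(y,U(y),\pi,\Gamma)\in\Delta^-$ such that, with $\eta=|\pi-p_t|+\eps$,
we have $\eta\le c$, $|y-Y'_t|\le\eps\eta$, $\eps\Gamma\ge-2I$ and
\begin{equation}\label{eq:beta}
 \beta^\eps_t\le F^{\alpha_t}(y,\pi,\Gamma)
 -\frac\eps4(3I+\eps\Gamma)^{-1}[\Gamma\sigma(y,\alpha_t)-q_t]+c\,\eps\eta\,\Theta_t .
\end{equation}
If $p_t\in\partial^-U(Y'_t)$, then $\eta\to0$ and
$\nabla V_\eps(Y'_t+\eps p_t)\to p_t$ as $\eps\to0$.
\end{lemma}

\begin{proof}
Fix $(t,\omega)$, drop the index $t$, and let $\mu',\sigma',L'$ be the coefficients at
$(Y',\alpha)$. The gradient of $V_\eps$ is an average of gradients of $U_\eps$, and its
Hessian is at most the same average of pointwise Hessians. Hence there is a point $z$
with $|z-Y'-\eps p|\le\eps^2$, at which $U_\eps$ has a second order expansion with
gradient $\pi$ and Hessian $A\le I/\eps$, such that
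\begin{equation}\label{eq:beta0}
 \beta^\eps\le L'+\pi\cdot\mu'+\eps(\pi-p)\cdot b+\tfrac12A[\sigma'+\eps q]-\tfrac\eps2|q|^2 .
\end{equation}
We have $|\pi|\le c_0$, and the minimum defining $U_\eps(z)$ is attained at
$y=z-\eps\pi$. Thus $|y-Y'|\le\eps\eta<\delta/2$ for small $\eps$.

The inequality $U(y+w)\ge U_\eps(z+\zeta)-|z+\zeta-y-w|^2/(2\eps)$ gives
\[
 U(y+w)\ge U(y)+\pi\cdot w+\tfrac12A[\zeta]-\frac{|\zeta-w|^2}{2\eps}+o(|\zeta|^2).
\]
Let $\nu=1+1/\eps$ and define $\Gamma$ by
$\Gamma[w]=\max_\zeta\{A[\zeta]-\nu|\zeta-w|^2\}$. The maximizer is linear in $w$, so
the supersolution property yields $F(y,\pi,\Gamma)\le0$. The choice $\zeta=0$ gives
$\Gamma\ge-\nu I\ge-2I/\eps$.

Put $s=\sigma(y,\alpha)$, $\hat q=q+(\sigma'-s)/\eps$ and
$C=(3I+\eps\Gamma)^{-1}\le I$. Then $\sigma'+\eps q=s+\eps\hat q$ and
$|\hat q-q|\le\eta\sqrt\Lambda$. For every matrix $d$,
\[
 A[s+\eps\hat q]\le\Gamma[s+d]+\nu|\eps\hat q-d|^2
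 \le\Gamma[s]+2\langle\Gamma s-(1+\eps)\hat q,d\rangle+\tfrac1\eps C^{-1}[d]
 +\eps(1+\eps)|\hat q|^2 .
\]
Minimizing in $d$ we obtain
\[
 A[s+\eps\hat q]\le\Gamma[s]-\eps C[\Gamma s-(1+\eps)\hat q]+\eps(1+\eps)|\hat q|^2
 \le\Gamma[s]-\tfrac\eps2C[\Gamma s-q]+\eps|q|^2+c\eps\eta\Theta .
\]
Insert this in \eqref{eq:beta0}. Replacing $L'$ and $\mu'$ by their values at $y$ costs
at most $c\eps\eta\Lambda$, and \eqref{eq:beta} follows.

Finally, suppose that $p\in\partial^-U(Y')$. Let $z=Y'+\eps p'$, with $|p'-p|\le\eps$,
be any point of differentiability of $U_\eps$, and let $Y'+w$ be the corresponding
minimizer. Then $|w|\le c\eps$. Comparison with the competitor $Y'$ gives
\[
 \frac{|w|^2}{2\eps}\le p'\cdot w-U(Y'+w)+U(Y')\le(\eps+o(1))|w| .
\]
Therefore $\nabla U_\eps(z)=p'-w/\eps\to p$, uniformly over such $z$. This proves both
remaining assertions.
\end{proof}

For $p=0$, inequality \eqref{eq:beta} gives $\beta^\eps\le c\eps\Lambda$. Letting
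$\eps\to0$ we conclude that
\begin{equation}\label{eq:super}
 U(Y'_t)+\int^tL(Y'_s,\alpha_s)\dd s\quad\text{is a supermartingale.}
\end{equation}

Let $J$ solve the variational equation
\[
 \dd J_t=\partial_y\mu_t\,J_t\dd t+\sum_{\ell=1}^m\partial_y\sigma_{\ell,t}\,J_t\dd W^\ell_t,
 \qquad J_{t_0}=I,
\]
where $\sigma_\ell$ is the $\ell$-th column of $\sigma$. Since
$\int_{t_0}^\tau\Lambda_t\dd t$ is bounded, the usual SDE estimates apply, with
$\int\Lambda_t\dd t$ as a clock. In particular $\sup_t|J_t|$ and $\sup_t|J_t^{-1}|$ have
moments of all orders. The next lemma is a local space-time version of the inclusion in
\cite{Zhou}.

\begin{lemma}\label{lem:costate}
Let $\pi$ be an $\F_\tau$-measurable selection of $S_\tau$. For every stopping time
$\rho\in[t_0,\tau]$,
\begin{equation}\label{eq:costate}
 p_\rho:=(J_\rho^\top)^{-1}\,
 \E\Bigl[J_\tau^\top\pi+\int_\rho^\tau J_s^\top\partial_yL_s\dd s\Bigm|\F_\rho\Bigr]
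 \in S_\rho\quad\text{a.s.}
\end{equation}
This formula defines the unique costate with $p_\tau=\pi$, and
$\E\int_{t_0}^\tau(|\partial_y\mathcal H|+|q_t|^2)\dd t<\infty$.
\end{lemma}

\begin{proof}
Fix $v\in\mathbb Q^N$. Choose $\F_\rho$-measurable rational numbers $h_j\in(0,1/j]$ with
\[
 h_j^{-1}\bigl(U(Y_\rho+h_jv)-U(Y_\rho)\bigr)\le U'_-(Y_\rho;v)+1/j .
\]
Let $\Psi$ be the projection onto the closed ball of radius $\delta/2$. Let $Y^j$ start
from $Y_\rho+h_jv$ at time $\rho$ and solve \eqref{eq:sde} with the coefficients
evaluated at $(Y_t+\Psi(Y^j_t-Y_t),\alpha_t)$. The coefficients are $C^1$, so the
Lipschitz estimates and dominated convergence give
\[
 \E\sup_{\rho\le t\le\tau}\bigl|h_j^{-1}(Y^j_t-Y_t)-J_tJ_\rho^{-1}v\bigr|^2\to0 .
\]
Put $\rho_j=\tau\wedge\inf\{t\ge\rho:|Y^j_t-Y_t|\ge\delta/2\}$, so that
$\PP(\rho_j<\tau)\to0$. By \eqref{eq:super} and Definition~\ref{def:arc}(ii), for large $j$,
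\[
 U'_-(Y_\rho;v)+\frac1j\ge
 \E\Bigl[\frac{U(Y^j_{\rho_j})-U(Y_{\rho_j})}{h_j}
 +\int_\rho^{\rho_j}\frac{L(Y^j_s,\alpha_s)-L_s}{h_j}\dd s\Bigm|\F_\rho\Bigr].
\]
The integral converges in $L^1$ to
$\int_\rho^\tau\partial_yL_s\cdot J_sJ_\rho^{-1}v\dd s$. The first quotient minus
$\pi\cdot J_\tau J_\rho^{-1}v$ is bounded in $L^2$. Its negative part tends to zero in
probability because $\pi\in S_\tau$, and hence also in $L^1$. Therefore
$U'_-(Y_\rho;v)\ge p_\rho\cdot v$, and \eqref{eq:dini} gives \eqref{eq:costate}.

In particular $|p|\le c_0$. Martingale representation and the product rule show that $p$
solves \eqref{eq:adjoint}. Conversely, for any costate,
$J^\top p+\int J^\top\partial_yL\dd s$ is a martingale, which gives uniqueness. The
integrability follows from It\^o's formula for $|p|^2$ and the bound
$|\partial_y\mathcal H|\le c(\Lambda+\sqrt\Lambda\,|q|)$.
\end{proof}

The proofs of \eqref{eq:super} and of the inclusion \eqref{eq:costate} use only that $W$
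is an $(\F_t)$-Brownian motion. They therefore remain valid after a Girsanov
transformation under which the arc stays calibrated.

Call $p$ an \emph{It\^o selection} if $\dd p_t=b_t\dd t+q_t\dd W_t$ on $[t_0,\tau]$, with
$\E\int_{t_0}^\tau(|b_t|+|q_t|^2)\dd t<\infty$, and $p_\rho\in S_\rho$ a.s.\ for every
stopping time $\rho\in[t_0,\tau]$. Costates are It\^o selections.

\begin{lemma}\label{lem:drift}
Let $p$ be an It\^o selection and put $\xi_t=(Y_t,U(Y_t),p_t)$. Then
\begin{equation}\label{eq:dU}
 \dd U(Y_t)=-L_t\dd t+p_t^\top\sigma_t\dd W_t,
\end{equation}
and, for a.e.\ $(t,\omega)$ with $t<\tau$,
\begin{equation}\label{eq:Dq}
 \D(\xi_t,\alpha_t,q_t)=\tfrac12\mathbf 1_{\{\sigma_t=0\}}\nabla^2\phi_t(p_t)[q_t].
\end{equation}
If $p$ is a costate, then
\begin{equation}\label{eq:defect}
 \phi_t(p_t)-\frac12\int_{t_0}^t\mathbf 1_{\{\sigma_s=0\}}\nabla^2\phi_s(p_s)[q_s]\dd s
\end{equation}
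is a martingale on $[t_0,\tau]$.
\end{lemma}

\begin{proof}
By martingale representation, $\dd U(Y_t)=-L_t\dd t+Z_t\cdot\dd W_t$ with $Z$ square
integrable. Let $\eps$ run through the numbers $1/j$, and set
\[
 m^\eps_t=V_\eps(Y_t+\eps p_t)-\tfrac\eps2|p_t|^2-U(Y_t)
 =\min_w\Bigl\{U(Y_t+w)-U(Y_t)-p_t\cdot w+\frac{|w|^2}{2\eps}\Bigr\}+O(\eps^2).
\]
The minimum is nonpositive and is attained where $|w|\le4c_0\eps$. So
$|m^\eps|\le c\eps$, and $m^\eps_t/\eps\to0$ whenever $p_t\in S_t$. The drift of $m^\eps$
is the process $\beta^\eps$ of Lemma~\ref{lem:reg} with $Y'=Y$. By dominated convergence,
\begin{equation}\label{eq:mean}
 \E\int_{t_0}^\tau\beta^\eps_t\dd t=\E[m^\eps_\tau-m^\eps_{t_0}]=o(\eps).
\end{equation}
Since $\beta^\eps\le c\eps\Theta$, this also gives $\E\int|\beta^\eps_t|\dd t=O(\eps)$.
It\^o's formula for $(m^\eps)^2$ now shows that the diffusion coefficient of $m^\eps$,
\[
 (\sigma_t+\eps q_t)^\top\nabla V_\eps(Y_t+\eps p_t)-\eps q_t^\top p_t-Z_t,
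\]
tends to zero in $L^2(\dd t\otimes\PP)$. By Lemma~\ref{lem:reg} it converges a.e.\ to
$\sigma_t^\top p_t-Z_t$. This proves \eqref{eq:dU}.

By \eqref{eq:beta}, $\limsup\beta^\eps_t/\eps\le0$ a.e. Fatou's lemma and
\eqref{eq:mean} force this upper limit to be zero a.e. Fix such a point $(t,\omega)$,
with $p_t\in S_t$ and $\Theta_t<\infty$, and a subsequence along which
$\beta^\eps_t=o(\eps)$. The first two terms on the right of \eqref{eq:beta} are
nonpositive and the third is $o(\eps)$. Hence each of the first two is $o(\eps)$. The
jets of Lemma~\ref{lem:reg} thus satisfy the hypotheses of Lemma~\ref{lem:geom}, and
\eqref{eq:Dq} follows.

For a costate, \eqref{eq:sde}, \eqref{eq:adjoint} and \eqref{eq:dU} show that the drift
of $\Omega(\xi_t)$ is exactly $\D(\xi_t,\alpha_t,q_t)$. The martingale part is square
integrable because $\xi_t$ stays in a compact subset of $\mathcal O$.
\end{proof}

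\subsection{The times at which the noise vanishes}

It remains to analyze the integral in \eqref{eq:defect}. The set $\{t:\sigma_t=0\}$ may
have positive measure and empty interior. We need three further lemmas.

\begin{lemma}\label{lem:girsanov}
Let $p$ be a costate. For a.e.\ $(t,\omega)$ with $t<\tau$ and $\sigma_t=0$, the columns
of $q_t$ belong to $\operatorname{span}(S_t-S_t)$.
\end{lemma}

\begin{proof}
Let $e$ be a basis vector of $\R^m$ and put
$\theta_t=\mathbf 1_{\{t_0\le t<\tau,\ \sigma_t=0\}}e$. Let $\tilde\PP$ be the equivalent
probability under which $\tilde W=W-\int\theta_t\dd t$ is a Brownian motion. Since
$\sigma_t\theta_t=0$, equations \eqref{eq:sde} and \eqref{eq:dU} hold with $\tilde W$ in
place of $W$. So the arc is calibrated under $\tilde\PP$.

Let $\tilde J$ solve the variational equation driven by $\tilde W$, and put
$f_t=\tilde J_t^\top q_t\theta_t$. The density of $\tilde\PP$ has moments of all orders,
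so $f\in L^1(\dd t\otimes\tilde\PP)$ by H\"older's inequality. By the product rule,
$\tilde J^\top p+\int(\tilde J^\top\partial_yL-f)\dd s$ is a $\tilde\PP$-martingale.
Apply \eqref{eq:costate} under $\tilde\PP$ to the arc stopped at $(t+h)\wedge\tau$, with
terminal value $p_{(t+h)\wedge\tau}$. On $\{t<\tau\}$ we get
\[
 p_t+(\tilde J_t^\top)^{-1}\,\tilde\E\Bigl[\int_t^{t+h}f_s\dd s\Bigm|\F_t\Bigr]\in S_t .
\]
For a.e.\ $t$, Lebesgue's differentiation theorem in $L^1(\tilde\PP)$ gives
$h^{-1}\tilde\E[\int_t^{t+h}f_s\dd s\mid\F_t]\to f_t$, and the convergence is almost sure
along a subsequence. As $p_t\in S_t$, it follows that
$q_t\theta_t\in\operatorname{span}(S_t-S_t)$.
\end{proof}

\begin{lemma}\label{lem:gap}
Almost surely the following holds. If $\sigma_s=0$ for a.e.\ $s$ in an interval
$[r,t]\subset[t_0,\tau]$ and $S_t\ne\emptyset$, then there is an affine map
$\mathsf T\colon S_t\to S_r$ with $\phi_r\circ\mathsf T=\phi_t$.
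\end{lemma}

\begin{proof}
Outside one null set, the stochastic integrals in \eqref{eq:sde} and \eqref{eq:dU} are
constant on all such intervals. Freeze $\omega$. The deterministic pair
$(Y(\omega),\alpha(\omega))$ is then itself a calibrated arc on $[r,t]$. For $\pi\in S_t$,
its costate ending at $\pi$ has $q=0$ and solves the linear equation
$\dot p_s=-\partial_yL_s-(\partial_y\mu_s)^\top p_s$. Put $\mathsf T\pi=p_r$.
Lemma~\ref{lem:costate} gives $p_r\in S_r$, and by \eqref{eq:defect} the function
$\phi_s(p_s)$ is constant.
\end{proof}

\begin{lemma}\label{lem:affine}
For a.e.\ $(t,\omega)$ with $\tau_*<t<\tau$, the function $\phi_t$ is affine on $S_t$.
\end{lemma}

\begin{proof}
\emph{Step 1: support functions.} All processes are stopped at $\tau$. For
$v\in\mathbb Q^N$ and $t\in[t_0,T]$ put
\[
 k_t(v)=\max_{p\in S_t}p\cdot J_tv+\int_{t_0}^{t\wedge\tau}\partial_yL_r\cdot J_rv\dd r .
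\]
Let $p^{s,v}$ be a costate of the arc stopped at $s\wedge\tau$, whose terminal value
attains the maximum in $k_s(v)$. By \eqref{eq:costate}, for $t\le s$,
\begin{equation}\label{eq:k}
 \E[k_s(v)\mid\F_t]=p^{s,v}_t\cdot J_tv+\int_{t_0}^{t\wedge\tau}\partial_yL_r\cdot J_rv\dd r
 \le k_t(v).
\end{equation}
So $k(v)$ is a supermartingale, dominated by an integrable random variable. Outside a
countable set of times $t$, all the monotone functions $\E k_\cdot(v)$ are continuous at
$t$. Two facts follow for such $t$.

First, $k_t(v)$ agrees a.s.\ with its right-continuous regularization. By the Doob--Meyer
theorem,
\begin{equation}\label{eq:DM}
 k_t(v)=\mathsf M_t(v)-\mathsf A_t(v)\quad\text{a.s.},
\end{equation}
where $\mathsf A(v)$ is nondecreasing and $\mathsf M(v)$ is a martingale. The latter is
continuous, because the filtration is Brownian.

Second, the supremum of the left side of \eqref{eq:k} over rational $s>t$ equals
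$k_t(v)$ a.s. Since $J_t\mathbb Q^N$ is dense, on $\{t<\tau\}$ the set $S_t$ is a.s.\ the
closed convex hull of the points $p^{s,v}_t$ with $v$ and $s>t$ rational. Let $\mathcal P$
be the family of finite rational convex combinations of the processes $p^{s,v}$ with
rational $s$ and $v$, each taken on the common interval of definition. It is a countable
family of costates, and for a.e.\ $(t,\omega)$ with $t<\tau$ their values at $t$ are dense
in $S_t$.

\emph{Step 2: times with $\sigma_t\ne0$.} Take $p',p''\in\mathcal P$ on their common
interval, and put $\bar p=(p'+p'')/2$ and $e=(p'-p'')/2$. Let $\bar q$ and $q^e$ be their
diffusion coefficients. For $\lambda\in\R^m$ and $\varphi\in\R$, the process
$\bar p_t+\sin(\lambda\cdot W_t+\varphi)e_t$ is an It\^o selection. Apply \eqref{eq:Dq} for
rational $(\lambda,\varphi)$, and extend to all $(\lambda,\varphi)$ by continuity. For a.e.\
$(t,\omega)$ with $\sigma_t\ne0$ we obtain
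\[
 \D\Bigl((Y_t,U(Y_t),\bar p_t+\vartheta e_t),\ \alpha_t,\
 \bar q_t+\vartheta q^e_t+\sqrt{1-\vartheta^2}\,e_t\lambda^\top\Bigr)=0
 \qquad\text{for all }|\vartheta|<1,\ \lambda\in\R^m .
\]
The quadratic part in $\lambda$ gives $\nabla^2\phi_t(\bar p_t+\vartheta e_t)[e_t]=0$. So
$\phi_t$ is affine on the segment $[p'_t,p''_t]$. By density, the quantity
\[
 d_t=\max_{\pi,\pi'\in S_t}
 \Bigl|\phi_t(\pi)+\phi_t(\pi')-2\phi_t\Bigl(\frac{\pi+\pi'}2\Bigr)\Bigr|
\]
vanishes a.e.\ on $\{t<\tau,\ \sigma_t\ne0\}$.

\emph{Step 3: propagation.} For a.e.\ $\omega$ there is a set
$\mathcal T\subset(t_0,\tau)$ of full measure on which $S_t\ne\emptyset$, \eqref{eq:DM} holds
for all rational $v$, and $d_t=0$ whenever $\sigma_t\ne0$. Let $t\in\mathcal T$ with
$t>\tau_*$, and put
\[
 t_1=\inf\Bigl\{r\in[t_0,t]:\int_r^t|\sigma_s|^2\dd s=0\Bigr\}>t_0 .
\]
There are $r_j\uparrow t_1$ in $\mathcal T$ with $\sigma_{r_j}\ne0$, and so $d_{r_j}=0$. If
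$t_1=t$, put $r'_j=t$. Otherwise choose $r'_j\downarrow t_1$ in $\mathcal T\cap(t_1,t)$. In
both cases $d_t\le d_{r'_j}$, by Lemma~\ref{lem:gap}.

Along a subsequence, $S_{r_j}\to S$ and $S_{r'_j}\to S'$ in the Hausdorff metric, where
$S$ and $S'$ are compact and convex. By \eqref{eq:DM},
\[
 k_{r'_j}(v)-k_{r_j}(v)\le\mathsf M_{r'_j}(v)-\mathsf M_{r_j}(v)\to0 .
\]
So $\max_{S'}p\cdot J_{t_1}v\le\max_Sp\cdot J_{t_1}v$ for all rational $v$, that is,
$S'\subset S$. Since $d_{r_j}=0$, the function $\phi_{t_1}$ is affine on $S$, and therefore
on $S'$. Thus $d_{r'_j}\to0$ and $d_t=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:costate} gives the existence of costates and shows that
$S_\rho\ne\emptyset$. If $\phi_t$ is affine on the convex set $S_t$, then
$\nabla^2\phi_t(\pi)[e]=0$ for all $\pi\in S_t$ and $e\in\operatorname{span}(S_t-S_t)$. This
is clear in the relative interior of $S_t$, and it extends to $S_t$ by continuity. By
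Lemmas~\ref{lem:girsanov} and~\ref{lem:affine}, the integrand in \eqref{eq:defect}
therefore vanishes a.e.\ after $\tau_*$. Before $\tau_*$ we have $\sigma_t=0$ a.e. This
proves (b). In (c) the first case is immediate, and the second follows from
Lemma~\ref{lem:girsanov}.

For (a), stop the arc at $\rho'$ and take a costate $p$ with
$\phi_{\rho'}(p_{\rho'})=\overline O_{\rho'}$. Put $\rho_0=(\rho\vee\tau_*)\wedge\rho'$. By (b),
\[
 \E[\overline O_{\rho'}\mid\F_{\rho_0}]=\phi_{\rho_0}(p_{\rho_0})\le\overline O_{\rho_0}.
\]
On $[\rho,\rho_0]$ we have $\sigma_t=0$ a.e., so $\overline O_{\rho_0}\le\overline O_\rho$ by
Lemma~\ref{lem:gap}. Conditioning on $\F_\rho$ gives the last inequality in (a). The first
follows by applying it to the symmetry $-\Omega$, and the middle one is trivial.
\end{proof}

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:diff}]
Fix a large integer $k$ and put $\rho_i=\tau_{k+1-1/i}$, with the notation of
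\eqref{eq:tauk}. By Fubini's theorem, for a.e.\ $s>0$ the function $U$ is differentiable at
$Y_{\rho_i+s}$ a.s.\ on $\{\rho_i+s<T\}$. Choose such a number $s_i$ with
$\PP(\rho_i+s_i\ge\rho_{i+1})\le2^{-i}$. Let $\tau^{(k)}=\rho_i+s_i$, where $i$ is the first
index with $\rho_i+s_i<\rho_{i+1}$. Such an index exists a.s., and $\tau^{(k)}$ is a stopping
time in $[\tau_k,\tau_{k+1}]$ at which the subdifferential is nonempty.

The costate on $[t_0,\tau^{(k)}]$ is continuous and equals $\nabla U(Y_t)$ a.e. Hence these
costates are consistent as $k$ varies, and Theorem~\ref{thm:main}(b),(c) gives the required
local martingale. If $U\in C^1$, then \eqref{eq:O} is continuous too, so the two processes
are indistinguishable.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:value}]
We use the following standard facts of dynamic programming
\cite[Chapter~3]{Krylov}, \cite[Chapter~4]{YZ}. The value function does not depend on the
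Brownian reference system, and it is a viscosity solution. The process
$U(Y_t)+\int^tL_s\dd s$ is a supermartingale up to time $T$ for every control, and a
martingale for an optimal one. Since $\Lambda$ is bounded, $(Y,\alpha)$ is an optimal pair.

As in \cite{BCQ}, rescale $[t,T]$ to $[0,1]$. For $y=(t,x)$ and a control $\gamma$ on
$[0,1]$, put $t_r=t+r(T-t)$ and
\begin{gather*}
 \dd\Xi_r=(T-t)\,\mu(t_r,\Xi_r,\gamma_r)\dd r+\sqrt{T-t}\,\sigma(t_r,\Xi_r,\gamma_r)\dd W_r,
 \qquad\Xi_0=x,\\
 \mathcal J(y,\gamma)=\E\Bigl[(T-t)\int_0^1L(t_r,\Xi_r,\gamma_r)\dd r+g(\Xi_1)\Bigr],
\end{gather*}
where only the spatial components of $\mu$ and $\sigma$ are used. Then
$U=\sup_\gamma\mathcal J(\cdot,\gamma)$. The process $\Xi$ is differentiable in $y$ in mean
square \cite[Section~2.8]{Krylov}. Its derivative solves a linear equation whose coefficients
are bounded and uniformly continuous functions of $(t,\Xi_r)$, locally in $t<T$ and uniformly
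in $\gamma$. By Gronwall's lemma, on each closed ball $B\subset M$ the gradients
$\nabla_y\mathcal J(\cdot,\gamma)$ are uniformly bounded and have a common modulus of
continuity $\varpi$. In particular $U$ is locally Lipschitz.

For $y$ in the interior of $B$, let $\Sigma(y)$ be the set of $\pi\in\R^N$ such that
\[
 U(y')\ge U(y)+\pi\cdot(y'-y)-|y'-y|\,\varpi(|y'-y|)\qquad\text{for all }y'\in B .
\]
It contains the limit points of $\nabla_y\mathcal J(y,\gamma_j)$ along a maximizing sequence.
So it is a nonempty compact convex subset of $\partial^-U(y)$, and Theorem~\ref{thm:main}
applies at every $\tau_k$.

The map $\Sigma$ is bounded and has closed graph. Using its defining inequality at $y+hv$
with $y'=y$, we get $U'_-(y;v)\le\max_{\pi\in\Sigma(y)}\pi\cdot v$ for all $v$. By separation,
$\partial^-U(y)=\Sigma(y)$, and every subgradient of $U(t,\cdot)$ at $x$ is the spatial part of
an element of $\partial^-U(y)$. (These are familiar properties of semiconvex functions; see
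\cite{CS}.)

For fixed $t<T$, repeat the proof of \eqref{eq:costate} on $[t,T]$, with spatial directions
$v$ and terminal value $\nabla g(X_T)$. No cutoff is needed, and dynamic programming replaces
\eqref{eq:super}. This shows that $P_t$ is a.s.\ a subgradient of $U(t,\cdot)$ at $X_t$. By
continuity of $P$ and closedness of the graph, almost surely $P_t$ is the spatial part of an
element of $S_t$ for all $t<T$. Choose such an element measurably at time $\tau_k$. By
uniqueness for the spatial adjoint equation, the resulting costate has spatial part $P$. Now
apply Theorem~\ref{thm:main}(b).
\end{proof}

\subsection{A converse in the regular case}

Under the local solvability assumed in \cite[Remark~3.2]{DMTU}, and some smoothness, contact
symmetries are the only functions on $J^1$ that give martingales for all solutions.

\begin{proposition}
Let $\mu,\sigma,L$ be $C^1$ on $M\times\R^d$. Suppose that, above $\mathcal O$, the function $F$
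is finite and $C^1$, the supremum defining it is attained at a locally Lipschitz function
$\mathcal A$ of the jet, and every point of $\Delta$ is the $2$-jet of a local $C^3$ solution.
Then $\Omega\in C^3(\mathcal O)$ is a contact symmetry if and only if \eqref{eq:O} is a
martingale along every calibrated arc of every local $C^3$ solution whose $1$-jets lie in
$\mathcal O$.
\end{proposition}

\begin{proof}
Necessity follows from Theorem~\ref{thm:main}. For sufficiency, take a point of $\Delta$ over
$y_0=(t_0,x_0)$ and a local solution $U$ having this $2$-jet. Solve \eqref{eq:sde} from $y_0$,
with the locally Lipschitz feedback given by $\mathcal A$ and $U$, up to the exit time from a
small ball. By It\^o's formula this is a calibrated arc. By Lemma~\ref{lem:costate} its costate
is $\nabla U(Y_t)$, so $q_t=\nabla^2U(Y_t)\sigma_t$.

By \eqref{eq:identities}, the drift of \eqref{eq:O} is $\vf F^a$ with $a=\alpha_t$. This drift is
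continuous in $t$ and vanishes a.e., so it vanishes at $t_0$. At the given jet, $F^{\alpha_{t_0}}$
touches $F$ from below, and hence $\vf F=0$ there. Remark~\ref{rem:def} concludes the proof.
\end{proof}

\section{Time changes in Merton's portfolio problem}\label{s:merton}

Consider Merton's model \cite{Merton} with constant coefficients,
\[
 \dd X_t=\bigl((r+\lambda\gamma_t)X_t-c_t\bigr)\dd t+\varsigma\gamma_tX_t\dd W_t,
 \qquad L=e^{-\varrho t}V(c),
\]
on $M=(0,T)\times(0,\infty)$. The control $(c,\gamma)\in K$ consists of the consumption rate and
the fraction of wealth held in the stock. We assume $\varsigma>0$ and $\lambda\ne0$, and we put
\[
 \theta=\lambda/\varsigma,\qquad\kappa=r+\theta^2/2,\qquad\zeta=\log u_x+\kappa t .
\]
Symmetries that fix time are studied in \cite[Section~5]{DMTU}. The following ones move it.

\begin{proposition}\label{prop:merton}
\begin{enumerate}[\upshape(i)]
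\item For any constraint set $K$ and any real Borel utility $V$, the function
$\Omega_1=u_t+\varrho u$ is a contact symmetry.
\item If $K=\{0\}\times\R$ and $L=0$, then the functions
\begin{align*}
 \Omega_2&=2t(u_t+\kappa xu_x)-\zeta xu_x,\\
 \Omega_3&=t^2(u_t+\kappa xu_x)-t\zeta xu_x+\Bigl(\frac t2-\frac{\zeta^2}{2\theta^2}\Bigr)(u-xu_x)
\end{align*}
are contact symmetries on $\mathcal O=\{u_x>0\}$.
\end{enumerate}
\end{proposition}

Corollary~\ref{cor:diff} turns them into conservation laws.

\begin{corollary}
Let $U\in C^1(M)$ be a viscosity supersolution and let $(Y,\alpha)$ be an optimal pair. Then
$\partial_tU(t,X_t)+\varrho U(t,X_t)$ is a local martingale on $[t_0,T)$. In the setting of
Proposition~\ref{prop:merton}(ii), if $\partial_xU>0$, the processes \eqref{eq:O} associated with
$\Omega_2$ and $\Omega_3$ are local martingales as well.
\end{corollary}

\begin{proof}[Proof of Proposition~\ref{prop:merton}]
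For $\Omega_1$ the flow \eqref{eq:flow} gives $\dot t=-1$, $\dot x=0$, $\dot p=\varrho p$ and
$\dot\Gamma=\varrho\Gamma$. Hence $\mathbf v_{\Omega_1}F^a=\varrho F^a$ for every $a$, and
$\Delta^-$ is invariant.

In case (ii) we have $F=u_t+rxu_x-\theta^2u_x^2/(2u_{xx})$ for $u_{xx}<0$, and $F=+\infty$
otherwise. Above $\mathcal O$ this function is continuous with values in $(-\infty,+\infty]$, and
it is smooth near $\Delta$. We use the classical Legendre transformation, in the form
\[
 w=u-xu_x,\qquad w_t=u_t+\kappa xu_x,\qquad w_\zeta=-xu_x .
\]
It satisfies $\dd w-w_t\dd t-w_\zeta\dd\zeta=\dd u-u_t\dd t-u_x\dd x$, so generating functions
correspond by substitution. Where $u_{xx}<0$ we have $w_{\zeta\zeta}=-xu_x-u_x^2/u_{xx}$, and
therefore $F=w_t+\frac12\theta^2w_{\zeta\zeta}$. In the new variables,
\[
 \Omega_2=2tw_t+\zeta w_\zeta,\qquad
 \Omega_3=t^2w_t+t\zeta w_\zeta+\Bigl(\frac t2-\frac{\zeta^2}{2\theta^2}\Bigr)w .
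\]
These are the scaling and projective symmetries of the backward heat equation
\cite[Example~2.41]{Olver}. Remark~\ref{rem:def} gives the claim.
\end{proof}

The first conservation law allows portfolio constraints and nonconcave utilities, for which the
Hamiltonian need not be $C^2$. The generators $\Omega_2$ and $\Omega_3$ change time and are not
affine in the derivatives. They are thus neither point symmetries nor of the form considered
in \cite{DMTU}.

\begin{thebibliography}{99}\small

\bibitem{BF} J.~C. Baez and B.~Fong. A Noether theorem for Markov processes.
\emph{J. Math. Phys.} 54 (2013), 013301.

\bibitem{BCO} N.~Bhauryal, A.~B. Cruzeiro and C.~Oliveira. Pathwise stochastic control and a
class of stochastic partial differential equations. arXiv:2301.09214.

\bibitem{BCQ} R.~Buckdahn, P.~Cannarsa and M.~Quincampoix. Lipschitz continuity and semiconcavity
properties of the value function of a stochastic control problem. \emph{NoDEA} 17 (2010), 715--728.

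\bibitem{BHL} R.~Buckdahn, J.~Huang and J.~Li. Regularity properties for general HJB equations.
A BSDE method. arXiv:1202.1432.

\bibitem{CS} P.~Cannarsa and C.~Sinestrari. \emph{Semiconcave Functions, Hamilton-Jacobi Equations,
and Optimal Control}. Birkh\"auser, 2004.

\bibitem{CIL} M.~G. Crandall, H.~Ishii and P.-L. Lions. User's guide to viscosity solutions of second
order partial differential equations. \emph{Bull. Amer. Math. Soc.} 27 (1992), 1--67.

\bibitem{DZ} A.~Davini and M.~Zavidovique. On the (non) existence of viscosity solutions of multi-time
Hamilton-Jacobi equations. arXiv:1312.1045.

\bibitem{DMTU} F.~C. De Vecchi, E.~Mastrogiacomo, M.~Turra and S.~Ugolini. Noether theorem in
stochastic optimal control problems via contact symmetries. arXiv:2102.03172.

\bibitem{EG} L.~C. Evans and R.~F. Gariepy. \emph{Measure Theory and Fine Properties of Functions}.
CRC Press, 1992.

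\bibitem{HZ} Q.~Huang and J.-C. Zambrini. From second-order differential geometry to stochastic
geometric mechanics. arXiv:2201.03706.

\bibitem{Kechris} A.~S. Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.

\bibitem{Krylov} N.~V. Krylov. \emph{Controlled Diffusion Processes}. Springer, 1980.

\bibitem{LC} R.~Lassalle and A.~B. Cruzeiro. Weak calculus of variations for functionals of laws of
semi-martingales. arXiv:1501.05134.

\bibitem{LZ} P.~Lescot and J.-C. Zambrini. Isovectors for the Hamilton-Jacobi-Bellman equation, formal
stochastic differentials and first integrals in Euclidean quantum mechanics. In \emph{Seminar on
Stochastic Analysis, Random Fields and Applications IV}, Birkh\"auser, 2004.

\bibitem{Merton} R.~C. Merton. Lifetime portfolio selection under uncertainty: the continuous-time case.
\emph{Rev. Econom. Statist.} 51 (1969), 247--257.

\bibitem{Misawa} T.~Misawa. Conserved quantities and symmetry for stochastic dynamical systems.
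\emph{Phys. Lett. A} 195 (1994), 185--189.

\bibitem{Olver} P.~J. Olver. \emph{Applications of Lie Groups to Differential Equations}. Second edition,
Springer, 1993.

\bibitem{Sorrentino} A.~Sorrentino. On the integrability of Tonelli Hamiltonians. arXiv:0903.4300.

\bibitem{Sussmann} H.~J. Sussmann. Symmetries and integrals of motion in optimal control.
\emph{Banach Center Publ.} 32 (1995), 379--393.

\bibitem{TZ} M.~Thieullen and J.-C. Zambrini. Symmetries in the stochastic calculus of variations.
\emph{Probab. Theory Related Fields} 107 (1997), 401--427.

\bibitem{Torres} D.~F.~M. Torres. Quasi-invariant optimal control problems. \emph{Port. Math.} 61 (2004),
97--114.

\bibitem{YZ} J.~Yong and X.~Y. Zhou. \emph{Stochastic Controls: Hamiltonian Systems and HJB Equations}.
Springer, 1999.

\bibitem{Zavidovique} M.~Zavidovique. Weak KAM for commuting Hamiltonians. arXiv:0911.3739.

\bibitem{Zhou} X.~Y. Zhou. A unified treatment of maximum principle and dynamic programming in stochastic
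controls. \emph{Stochastics Stochastics Rep.} 36 (1991), 137--161.

\end{thebibliography}

\end{document}
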